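\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:}\par\noindent}{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\inter}{{\rm int}\,}

\title{\textbf{A Short Proof of Local Superlinear Convergence\\
for a Dual Path-Following Method\\ in Conic Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov and Tun\c{c}el proved that their dual predictor-corrector method
converges with order $3/2$ when the barrier has negative curvature and the
problem satisfies two regularity assumptions. We give a short proof of this
theorem for the same method under the same assumptions, with a smaller
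constant. The proof compares each predicted point with a point of the central
path, and it rests on the fact that this path is almost straight near the
solution. Negative curvature affects only the constant in the rate. The same
argument gives quadratic convergence, for an arbitrary normal barrier, if the
step size is tested by the exact proximity measure.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.}
Fast local convergence of an interior-point method is usually derived from the
structure of a particular cone. In Linear Programming \cite{YGTZ} and in
Semidefinite Programming \cite{LSZ}, one splits the variables into blocks and
follows their orders of magnitude. Nesterov and Tun\c{c}el \cite{NT} showed that
one can work with the barrier alone. Their main result \cite[Theorem~10]{NT}
concerns barriers with negative curvature, a class which contains the hyperbolic
barriers \cite{Guler}. It states that, under two assumptions recalled below, the
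penalty parameters of a certain polynomial-time dual method satisfy
$\mu_{k+1}=O(\mu_k^{3/2})$, with an explicit constant.

The proof in \cite{NT} is the only one known to us. It estimates the gradient of
the barrier along the whole predictor step, by means of monotonicity and
concavity of this gradient in the order of the cone. Here we avoid this
estimate. On the central path the gradient is known exactly, so it is enough to
show that the predicted point is close to the central point with the new value
of the penalty parameter. For that, we integrate one differential identity for
the path. The largest feasible step is controlled by the Lipschitz continuity of
a Minkowski function.

The method, the assumptions, and the formula (\ref{eq-Pred}) for the prediction
error are due to Nesterov and Tun\c{c}el. Several of our auxiliary bounds are
also variants of theirs; Section~\ref{sc-Comp} lists them. All of these are
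proved here, and we quote only textbook properties of self-concordant functions.
The general idea of exploiting regularity of the central path at its endpoint is
familiar in Semidefinite Programming; see \cite{LSZ} and, for a recent
development, \cite{MST}.

\vspace{1ex}\noindent{\bf Contents.}
Section~\ref{sc-Prob} describes the problem and the assumptions. In
Section~\ref{sc-Path} we compare the central path with its chord, and in
Section~\ref{sc-Step} we compare the predictor step with the path. The main
theorem is proved in Section~\ref{sc-Meth}. Section~\ref{sc-Disc} contains the
quadratically convergent variant and a comparison of the two proofs.

\vspace{1ex}\noindent{\bf Notation and generalities.}
Let $\E$ and $\Hs$ be nonzero finite-dimensional spaces with duals $\E^*$ and
$\Hs^*$. A self-concordant barrier $\Phi$ with nondegenerate Hessian defines
local norms of vectors $h$ and of linear forms $g$:
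\[
\|h\|_u=\la\nabla^2\Phi(u)h,h\ra^{1/2},\qquad
\|g\|_u=\la g,[\nabla^2\Phi(u)]^{-1}g\ra^{1/2}.
\]
If $\|h\|_u\le C\|h\|_w$ for all $h$, then $\|g\|_w\le C\|g\|_u$ for all $g$. We
call the second inequality the {\em dual form} of the first.

The following facts are standard \cite[Chapter~4]{Intro}, \cite{NN}. The Dikin
ellipsoid $\{w:\|w-u\|_u\le1\}$ lies in the closure of the domain of $\Phi$. If
$r=\|w-u\|_u<1$, then
\begin{gather}
(1-r)^2\nabla^2\Phi(u)\preceq\nabla^2\Phi(w)\preceq(1-r)^{-2}\nabla^2\Phi(u),
\label{eq-Hess}\\
\|\nabla\Phi(w)-\nabla\Phi(u)\|_u\le\tfrac{r}{1-r},\label{eq-Grad}\\
\|\nabla\Phi(w)-\nabla\Phi(u)-\nabla^2\Phi(u)(w-u)\|_u\le\tfrac{r^2}{1-r}.
\label{eq-Taylor}
\end{gather}
Conversely, for any $u$ and $w$ in the domain,
\begin{equation}\label{eq-Conv}
\|\nabla\Phi(w)-\nabla\Phi(u)\|_u\le\beta<1\quad\Rightarrow\quad
\|w-u\|_u\le\tfrac{\beta}{1-\beta}.
\end{equation}

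Let $K\subset\E$ be a closed convex pointed cone with nonempty interior. Let
$F_*$ be a $\nu$-normal barrier for its dual cone $K^*$, that is, a
self-concordant barrier with $F_*(\tau s)=F_*(s)-\nu\ln\tau$ for $\tau>0$. Then
$\nu\ge1$, and for $s\in\inter K^*$ and $w\in\E^*$ we have
\begin{gather}
\nabla^2F_*(s)s=-\nabla F_*(s),\qquad \la s,-\nabla F_*(s)\ra=\nu,\qquad
\|w\|_{\tau s}=\tfrac1\tau\|w\|_s,\label{eq-Hom}\\
\|u\|_s\le\la u,-\nabla F_*(s)\ra\quad\mbox{for all }u\in K^*.\label{eq-Rec}
\end{gather}
The barrier has {\em negative curvature} if $\nabla^3F_*(s)[u]\preceq0$ for all
$s\in\inter K^*$ and $u\in K^*$. Put
\[
\theta=1\ \mbox{ if $F_*$ has negative curvature},\qquad
\theta=\nu\ \mbox{ otherwise}.
\]
Curvature enters our analysis only through the next lemma.

\begin{lemma}\label{lm-Comp}
Let $s,u\in\inter K^*$ and $w\in\E^*$. Then
\begin{equation}\label{eq-Comp}
\|w\|_s\le\la u,-\nabla F_*(s)\ra\,\|w\|_u.
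\end{equation}
If $s-\tau u\in K^*$ for some $\tau>0$, then
\begin{equation}\label{eq-Mon}
\|w\|_s\le\tfrac{\theta}{\tau}\|w\|_u.
\end{equation}
\end{lemma}
\begin{proof}
Let $\|w\|_u=1$. Then $u\pm w\in K^*$, and (\ref{eq-Rec}) gives
$2\|w\|_s\le\|u+w\|_s+\|u-w\|_s\le2\la u,-\nabla F_*(s)\ra$. If
$s-\tau u\in K^*$, then $\la u,-\nabla F_*(s)\ra\le\nu/\tau$, which proves
(\ref{eq-Mon}) with $\theta=\nu$. Under negative curvature, the Hessian does not
increase along the segment from $\tau u$ to $s$, so
$\|w\|_s\le\|w\|_{\tau u}=1/\tau$.
\end{proof}

\section{Dual problem and regularity assumptions}\label{sc-Prob}

Let $A:\E\to\Hs^*$ be a surjective linear operator, $b\in\Hs^*$, and $c\in\E^*$.
We study the problem
\begin{equation}\label{eq-Prob}
\max_{y\in Q}\la b,y\ra,\qquad Q=\{y\in\Hs:\ s(y)\in K^*\},\qquad s(y)=c-A^*y.
\end{equation}
It is dual to $\min\{\la c,x\ra: Ax=b,\ x\in K\}$, and both problems are assumed
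to be strictly feasible. The set $Q$ has the self-concordant barrier
$f(y)=F_*(s(y))$, with $\nabla f(y)=-A\nabla F_*(s(y))$ and
$\nabla^2f(y)=A\nabla^2F_*(s(y))A^*$. Hence
\begin{equation}\label{eq-A}
\|h\|_y=\|A^*h\|_{s(y)},\quad h\in\Hs,\qquad\quad
\|Ax\|_y\le\|x\|_{s(y)},\quad x\in\E.
\end{equation}
The {\em central path} $y_\mu$, $\mu>0$, is the continuously differentiable
curve defined by
\begin{equation}\label{eq-CP}
\nabla f(y_\mu)=\tfrac1\mu b.
\end{equation}
We write $s_\mu=s(y_\mu)$. The proximity measure and the neighborhoods of the
path are
\[
\gamma(y,\mu)=\|\nabla f(y)-\tfrac1\mu b\|_y,\qquad
{\cal N}(\mu,\beta)=\{y\in\inter Q:\ \gamma(y,\mu)\le\beta\}.
\]

The fixed norms of \cite{NT} are generated by $B=[\nabla^2F_*(s_1)]^{-1}$, which
is the Hessian of the primal barrier at the central point with $\mu=1$, and by
$G=AB^{-1}A^*$. Thus they are simply the local norms at $\mu=1$:
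\[
\|\cdot\|_B=\|\cdot\|_{s_1},\qquad \|\cdot\|_G=\|\cdot\|_{y_1}.
\]
Let $y_*$ solve (\ref{eq-Prob}), and let $s_*=s(y_*)$. The two assumptions of
\cite{NT} are in force throughout the paper.

\begin{assumption}\label{as-1}
For some $\gamma_d>0$ and all $y\in Q$, we have
$\la b,y_*-y\ra\ge\gamma_d\|y-y_*\|_G$.
\end{assumption}

\begin{assumption}\label{as-2}
For some $\sigma_d$ and all $\mu\in(0,1]$, we have
$\|\nabla^2F_*(s_\mu)s_*\|_B\le\sigma_d$.
\end{assumption}

In particular, $b\ne0$, so $y_*$ is a boundary point of $Q$. Our estimates use
the constants
\[
\rho=\frac{\nu}{\gamma_d},\qquad M=4\nu\rho^2(\sigma_d+\nu),\qquad
\omega=1+2\sqrt\nu.
\]

For $y\in\inter Q$, the predictor direction and the prediction point are
\[
v(y)=[\nabla^2f(y)]^{-1}\nabla f(y),\qquad p(y)=y+v(y).
\]
By (\ref{eq-A}) and (\ref{eq-Hom}), $\|v(y)\|_y=\|\nabla f(y)\|_y\le\sqrt\nu$.
Since $\nabla f(y)=A\nabla^2F_*(s(y))s(y)$ and $s(y)+A^*(y-y_*)=s_*$, we have
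\begin{equation}\label{eq-Pred}
\nabla^2f(y)\,(p(y)-y_*)=\nabla f(y)+\nabla^2f(y)(y-y_*)=A\nabla^2F_*(s(y))s_*.
\end{equation}

\section{Comparing the central path with its chord}\label{sc-Path}

By (\ref{eq-Hom}) and (\ref{eq-CP}), every $y\in Q$ satisfies
\begin{equation}\label{eq-Euler}
\la s(y),-\nabla F_*(s_\mu)\ra=\nu-\tfrac1\mu\la b,y-y_\mu\ra.
\end{equation}
Taking $y=y_*$ and using (\ref{eq-Rec}), we bound two nonnegative quantities at
once:
\begin{equation}\label{eq-Gap}
\|s_*\|_{s_\mu}+\tfrac1\mu\la b,y_*-y_\mu\ra\le\nu.
\end{equation}
It follows that the local norm along the path grows like $1/\mu$ in every
direction.

\begin{lemma}\label{lm-Norm}
For $\mu\in(0,1]$ and $h\in\Hs$,
\begin{equation}\label{eq-Norm}
\frac{1}{\rho\mu}\|h\|_G\le\|h\|_{y_\mu}\le\frac{2\nu}{\mu}\|h\|_G.
\end{equation}
In particular (take $\mu=1$), we have $\rho\ge1$, and hence $M\ge1$.
\end{lemma}
\begin{proof}
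If $\|h\|_{y_\mu}=1$, then $y_\mu\pm h\in Q$. Adding the inequalities of
Assumption~\ref{as-1} at these two points, we get
$2\gamma_d\|h\|_G\le2\la b,y_*-y_\mu\ra\le2\nu\mu$. This is the lower bound. The
upper bound is (\ref{eq-Comp}) with $s=s_\mu$, $u=s_1$, $w=A^*h$, because
(\ref{eq-Euler}) and (\ref{eq-Gap}) give
$\la s_1,-\nabla F_*(s_\mu)\ra\le\nu+\frac1\mu\la b,y_*-y_1\ra\le\frac{2\nu}{\mu}$.
\end{proof}

The next lemma says that the path from $y_\mu$ to $y_*$ is almost a segment,
traversed at constant speed.

\begin{lemma}\label{lm-Chord}
For $\mu,t\in(0,1]$,
\begin{gather}
\|p(y_\mu)-y_*\|_{y_\mu}=\|A\nabla^2F_*(s_\mu)s_*\|_{y_\mu}\le\rho\sigma_d\,\mu,
\label{eq-PCP}\\
\|y_{t\mu}-ty_\mu-(1-t)y_*\|_{y_\mu}\le\tfrac18M\mu.\label{eq-Chord}
\end{gather}
\end{lemma}
\begin{proof}
By (\ref{eq-A}) and Assumption~\ref{as-2},
$\|A\nabla^2F_*(s_\mu)s_*\|_G\le\sigma_d$. So (\ref{eq-PCP}) follows from
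(\ref{eq-Pred}) and the dual form of the lower bound in (\ref{eq-Norm}). Using
this lower bound once more, we get
$\|p(y_\mu)-y_*\|_G\le\rho^2\sigma_d\mu^2$.

Differentiation of (\ref{eq-CP}) gives $\mu y'_\mu=-v(y_\mu)$. Therefore
\begin{equation}\label{eq-ODE}
\frac{d}{d\mu}\,\frac{y_*-y_\mu}{\mu}=\frac{p(y_\mu)-y_*}{\mu^2},
\end{equation}
and the $G$-norm of this derivative is at most $\rho^2\sigma_d$ on $(0,1]$.
Integrate it from $t\mu$ to $\mu$ and multiply by $t\mu$:
\[
\|y_{t\mu}-ty_\mu-(1-t)y_*\|_G\le t(1-t)\rho^2\sigma_d\mu^2
\le\tfrac14\rho^2\sigma_d\mu^2.
\]
The upper bound in (\ref{eq-Norm}) now gives (\ref{eq-Chord}).
\end{proof}

\section{Tracking the path by the predictor step}\label{sc-Step}

Fix $y\in\inter Q$ and $\mu>0$, and write $v=v(y)$. Define
\[
y(\alpha)=y+\alpha v,\qquad \bar\alpha=\sup\{\alpha\ge0:\ y(\alpha)\in Q\},
\]
with the convention $1/\infty=0$. To a step $\alpha\in[0,\bar\alpha)$, the
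method of \cite{NT} assigns the penalty parameter
\[
\mu(\alpha)=\frac{\mu}{\xi(\alpha)},\qquad\mbox{where}\quad
\xi(\alpha)=1+\frac{\alpha}{\delta(\alpha)},\quad
\delta(\alpha)=1-\frac{\alpha}{\bar\alpha}.
\]
First we extend (\ref{eq-PCP}) to points near the path, and locate $\bar\alpha$.

\begin{lemma}\label{lm-Eps}
Let $\mu\in(0,1]$ and $y\in{\cal N}(\mu,\frac{\mu}{25})$. Then
$\|y-y_\mu\|_y\le\frac{\mu}{24}$, the local norms at $y$ and $y_\mu$ differ by a
factor of at most $\frac{24}{23}$, and
\begin{equation}\label{eq-Eps}
\Big|1-\frac{1}{\bar\alpha}\Big|\le\|p(y)-y_*\|_y\le\frac{6M\mu}{23\,\nu}.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq-Conv}), $r=\|y-y_\mu\|_y=\|s(y)-s_\mu\|_{s(y)}\le\frac{\mu}{24}$.
Now (\ref{eq-Hess}) gives the factor $\frac{24}{23}$. Since
$(1-r)^{-2}-1\le3r\le\mu$, it also shows that
$\Delta=\nabla^2F_*(s(y))-\nabla^2F_*(s_\mu)$ satisfies
$\pm\Delta\preceq\mu\nabla^2F_*(s_\mu)$. Hence
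$\|A\Delta s_*\|_{y_\mu}\le\|\Delta s_*\|_{s_\mu}\le\mu\|s_*\|_{s_\mu}\le\nu\mu$,
by (\ref{eq-Gap}). From (\ref{eq-Pred}) and (\ref{eq-PCP}) we obtain
\[
\|p(y)-y_*\|_y=\|A\nabla^2F_*(s_\mu)s_*+A\Delta s_*\|_y
\le\frac{24}{23}(\rho\sigma_d+\nu)\mu\le\frac{6M\mu}{23\,\nu}.
\]

The Minkowski function $\pi(h)=\inf\{\tau>0:\ y+h/\tau\in Q\}$ is sublinear, and
$\pi(h)\le\|h\|_y$ because $Q$ contains the Dikin ellipsoid. So $\pi$ is
$1$-Lipschitz in the norm $\|\cdot\|_y$. As $\pi(v)=1/\bar\alpha$ and
$\pi(y_*-y)=1$, the first inequality in (\ref{eq-Eps}) follows.
\end{proof}

Now we show that the predictor step follows the central path all the way to the
boundary.

\begin{theorem}\label{th-Track}
Let $M\mu\le1$ and $y\in{\cal N}(\mu,\frac{\mu}{25})$. Then
$\frac23\le\bar\alpha\le2$, and
\begin{equation}\label{eq-Track}
\|y(\alpha)-y_{\mu(\alpha)}\|_y\le M\mu\qquad\mbox{for all }\alpha\in[0,\bar\alpha).
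\end{equation}
\end{theorem}
\begin{proof}
Put $\varepsilon=\|p(y)-y_*\|_y$. By (\ref{eq-Eps}),
$|1-1/\bar\alpha|\le\varepsilon\le\frac12$, which gives the bounds on
$\bar\alpha$. Let $\delta=\delta(\alpha)$ and
$t=\frac{\delta}{\delta+\alpha}$, so that $\mu(\alpha)=t\mu$. Then
\[
y(\alpha)=ty+(1-t)q,\qquad\mbox{where}\quad
q=y+(\delta+\alpha)v=p(y)+\alpha\big(1-\tfrac1{\bar\alpha}\big)v.
\]
Here
$\|q-y_*\|_y\le(1+2\sqrt\nu)\varepsilon\le3\nu\varepsilon\le\frac{18}{23}M\mu$.
Thus, by Lemmas~\ref{lm-Chord} and~\ref{lm-Eps},
\begin{align*}
\|y(\alpha)-y_{t\mu}\|_y
&\le t\|y-y_\mu\|_y+(1-t)\|q-y_*\|_y+\|ty_\mu+(1-t)y_*-y_{t\mu}\|_y\\
&\le\big(\tfrac1{24}+\tfrac{18}{23}+\tfrac{3}{23}\big)M\mu\;\le\;M\mu.
\end{align*}
\end{proof}

\section{Convergence of the path-following method}\label{sc-Meth}

In order to avoid computing new Hessians, the method tests a trial step by the
quantity
\[
\Gamma_\mu(y,\alpha)=(1+\alpha\sigma(y))\,
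\big\|\nabla f(y(\alpha))-\tfrac{1}{\mu(\alpha)}b\big\|_y,
\]
where $\sigma(y)=\min\{\tau\ge0:\ \tau s(y)+A^*v\in K^*\}$. Since $K^*$ contains
the Dikin ellipsoid, $\sigma(y)\le\|v\|_y\le\sqrt\nu$. The following scheme is
method (8.2) of \cite{NT}.
\begin{equation}\label{eq-Meth}
\fbox{\begin{minipage}{0.84\textwidth}
\begin{center}{\bf Dual method of Nesterov and Tun\c{c}el}\end{center}
{\bf 1.} Take $\mu_0=1$ and $y^0\in{\cal N}(1,\frac1{25})$.

\smallskip
{\bf 2.} For $k\ge0$, with $y=y^k$ and $\mu=\mu_k$:
\begin{itemize}
\item[a)] Form the trial steps $\alpha_0=\frac{1}{6\max\{1,\|v\|_y\}}$,
$\ \alpha_{i+1}=\min\{2\alpha_i,\frac{\alpha_i+\bar\alpha}{2}\}$.
\item[b)] Let $i=i_k$ be the largest index with
$\Gamma_\mu(y,\alpha_i)\le\frac16$. Put $\mu_{k+1}=\mu(\alpha_i)$.
\item[c)] Run Newton's method from $y(\alpha_i)$ to get
$y^{k+1}\in{\cal N}(\mu_{k+1},\frac{\mu_{k+1}}{25})$.
\end{itemize}
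\end{minipage}}
\end{equation}
As in \cite{NT}, the statements below concern iterations at which $i_k$ is
finite. (Otherwise the test admits arbitrarily small values of $\mu_{k+1}$.)
They remain true if the search in Step~b) stops at the first failure.

\begin{theorem}\label{th-Main}
Under Assumptions~\ref{as-1} and~\ref{as-2}, method (\ref{eq-Meth}) satisfies
\begin{equation}\label{eq-Main}
\mu_{k+1}\le8\,\theta\sqrt{\omega M}\;\mu_k^{3/2}\qquad\mbox{for all }k\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Let $y=y^k$ and $\mu=\mu_k$. If $M\mu>1$, the claim follows from
$\mu_{k+1}\le\mu$. So we may assume that Theorem~\ref{th-Track} applies.

Let $\alpha\in[0,\bar\alpha)$ and $\delta=\delta(\alpha)$. Since
$s(y(\alpha))-\delta s(y)=(1-\delta)s(y(\bar\alpha))\in K^*$, inequality
(\ref{eq-Mon}) and its dual form give
\begin{equation}\label{eq-Change}
\|h\|_{y(\alpha)}\le\tfrac\theta\delta\|h\|_y,\quad h\in\Hs,\qquad\quad
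\|g\|_y\le\tfrac\theta\delta\|g\|_{y(\alpha)},\quad g\in\Hs^*.
\end{equation}
By (\ref{eq-Track}), we thus have
$\|y(\alpha)-y_{\mu(\alpha)}\|_{y(\alpha)}\le\theta M\mu/\delta$. The gradient
of $f$ at $y_{\mu(\alpha)}$ equals $b/\mu(\alpha)$. Hence (\ref{eq-Grad}) yields
\begin{equation}\label{eq-Exact}
\gamma(y(\alpha),\mu(\alpha))\le\frac{7\theta M\mu}{6\delta}
\qquad\mbox{whenever}\quad\delta\ge7\theta M\mu.
\end{equation}
Suppose that $\delta^2\ge7\theta^2\omega M\mu$. Then (\ref{eq-Exact}) applies,
since $\delta\le1\le\theta\omega$. Using $1+\alpha\sigma(y)\le\omega$ and the
second inequality in (\ref{eq-Change}), we get
\[
\Gamma_\mu(y,\alpha)\le\omega\cdot\frac\theta\delta\cdot\frac{7\theta M\mu}{6\delta}
\le\frac16.
\]

Let $i=i_k$. The step $\alpha_{i+1}$ fails the test, so
$\delta(\alpha_{i+1})<\theta\sqrt{7\omega M\mu}$. By Step~a),
$\delta(\alpha_i)\le2\delta(\alpha_{i+1})$. Moreover, for every step we have
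$\delta+\alpha=\delta+(1-\delta)\bar\alpha\ge\frac23$. Therefore
\begin{equation}\label{eq-Last}
\mu_{k+1}=\frac{\delta(\alpha_i)}{\delta(\alpha_i)+\alpha_i}\,\mu
\le3\,\delta(\alpha_{i+1})\,\mu,
\end{equation}
and (\ref{eq-Main}) follows from $3\sqrt7<8$.
\end{proof}

Let us check that this contains \cite[Theorem~10]{NT}, including its constant.
That theorem assumes negative curvature, so $\theta=1$. It asserts that
$\mu_{k+1}\le9c_1^{-1/2}\mu_k^{3/2}$ as soon as
$\mu_k\le[6\omega(9c_0+\frac7{25})]^{-1}$, where
\begin{gather*}
c_1^{-1}=6\omega\big(c_0+\tfrac7{225}\big),\qquad
c_0=\kappa\sqrt\nu+\tfrac{2\kappa_1}{\gamma_d}
\big[\sigma_d+\tfrac6{25}\nu^2+\tfrac{48}{23}\kappa\nu\omega\big],\\
\kappa=\tfrac{2\kappa_1}{\gamma_d}\big(\sigma_d+\tfrac6{25}\nu^2\big),\qquad
\kappa_1\ge\nu.
\end{gather*}
Keeping only the last term of $c_0$ and using $\omega\ge3$, we find
$c_0\ge24\nu\rho^2(\sigma_d+\frac6{25}\nu^2)\ge M$. Hence
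$9c_1^{-1/2}\ge22\sqrt{\omega M}$. So (\ref{eq-Main}) has a smaller constant,
and it needs no condition on $\mu_k$.

For completeness, we also verify the global efficiency of the method. This part
follows \cite[Section~8]{NT} and does not use Assumptions~\ref{as-1}
and~\ref{as-2}.

\begin{lemma}\label{lm-Glob}
Let $y\in{\cal N}(\mu,\frac1{25})$. Then $\Gamma_\mu(y,\alpha_0)\le\frac16$ and
$\gamma(y(\alpha_0),\mu(\alpha_0))\le\frac16$. Moreover,
$\gamma(y(\alpha),\mu(\alpha))\le\theta\,\Gamma_\mu(y,\alpha)$ for all
$\alpha\in[0,\bar\alpha)$.
\end{lemma}
\begin{proof}
We have $\alpha_0\le\frac16$ and
$\alpha_0/\bar\alpha\le\alpha_0\|v\|_y\le\frac16$. So $\xi=\xi(\alpha_0)$
satisfies $0\le\xi-1-\alpha_0\le\frac15\alpha_0$ and $\xi\le\frac65$. By
(\ref{eq-Taylor}),
\begin{align*}
\|\nabla f(y(\alpha_0))-\tfrac{\xi}{\mu}b\|_y
&\le\|\nabla f(y(\alpha_0))-(1+\alpha_0)\nabla f(y)\|_y
+\tfrac15\alpha_0\|v\|_y+\xi\gamma(y,\mu)\\
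&\le\tfrac1{30}+\tfrac1{30}+\tfrac6{125}\;<\;\tfrac18.
\end{align*}
Passing to $\Gamma$ costs a factor of at most $\frac76$. Passing to $\gamma$
costs at most $\frac65$, by (\ref{eq-Hess}). The last claim is the dual form of
(\ref{eq-Mon}), since
$(1+\alpha\sigma(y))s(y)-s(y(\alpha))=\alpha(\sigma(y)s(y)+A^*v)\in K^*$.
\end{proof}

Thus the first trial step always passes the test. Each further trial doubles
$\alpha$ or halves $\delta(\alpha)$, so it at least doubles $\xi(\alpha)-1$.
Consequently,
\begin{equation}\label{eq-Lin}
\frac{\mu_k}{\mu_{k+1}}\ge1+\frac{2^{i_k}}{6\sqrt\nu}.
\end{equation}
This bounds $i_k$ by $\log_2(6\sqrt\nu\,\mu_k/\mu_{k+1})$, and it shows that
$\mu_k\le\epsilon$ after $O(\sqrt\nu\ln\frac1\epsilon)$ iterations. Under
negative curvature, Step~c) starts with Newton decrement $\gamma\le\frac16$. A
Newton step reduces this decrement to at most $(\frac{\gamma}{1-\gamma})^2$
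\cite[Chapter~4]{Intro}, so $O(\ln\ln\frac{25}{\mu_{k+1}})$ such steps suffice.

\section{Discussion}\label{sc-Disc}

\subsection{Quadratic convergence for arbitrary normal barriers}

In the proof of Theorem~\ref{th-Main}, a second factor $\theta/\delta$ appears
only because $\Gamma$ measures the residual in the norm of the old point.
Suppose that we pay for a new Hessian at each trial point, and replace the test
in Step~b) by
\[
\gamma(y(\alpha_i),\mu(\alpha_i))\le\tfrac16.
\]
By Lemma~\ref{lm-Glob}, the bound (\ref{eq-Lin}) is preserved, and now Step~c)
is short for every normal barrier. If $M\mu_k\le1$, then (\ref{eq-Exact}) shows
that a rejected step has $\delta<7\theta M\mu_k$. So (\ref{eq-Last}) gives
\[
\mu_{k+1}\le21\,\theta M\,\mu_k^2.
\]
For $M\mu_k>1$ this inequality is trivial.

Local quadratic convergence of dual schemes for general cones was announced at
an early stage of the work of Nesterov and Tun\c{c}el (see \cite{Talk}), whereas
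the 2014 text of \cite{NT} states the order $3/2$. We have not consulted their
2009 text, and we claim no priority for the quadratic rate.

\subsection{Relation to the original proof}\label{sc-Comp}

The two proofs begin with the same estimate of the prediction error. Identity
(\ref{eq-Pred}) is Lemma~2 of \cite{NT}. Inequalities (\ref{eq-Comp}) and
(\ref{eq-Norm}) are variants of Lemmas~1, 4 and~6 there, and our bounds on
$p(y)-y_*$ are variants of Theorem~2 and Lemmas~7 and~8. Inequality
(\ref{eq-Mon}) with $\theta=1$ is also known; see \cite{Guler} and
\cite[Proposition~3.3]{DTV}.

After this point the proofs differ in three ways.
\begin{itemize}
\item The bounds on the largest feasible step (Theorems~4 and~5 of \cite{NT})
are replaced by the remark on the Minkowski function in Lemma~\ref{lm-Eps}.
\item The analysis of the gradient in the order of the cone (Lemmas~3 and~11 and
Theorems~6, 7 and~9 of \cite{NT}) is not needed, and neither is the condition
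$BK\subseteq K^*$ used in it. Instead, we integrate (\ref{eq-ODE}) and apply the
standard inequality (\ref{eq-Grad}).
\item The line search is settled by (\ref{eq-Last}), with no auxiliary quadratic
equation and no distinction between the two rules for increasing the step.
\end{itemize}
The second change also clarifies the role of negative curvature in method
(\ref{eq-Meth}). It makes the cheap quantity $\Gamma$ an upper bound for the
true proximity measure, and it saves a factor $\nu$ in (\ref{eq-Main}). The
order of convergence comes from Assumptions~\ref{as-1} and~\ref{as-2} alone.

\begin{thebibliography}{9}

\bibitem{DTV}
J. Dahl, L. Tun\c{c}el and L. Vandenberghe, New complexity bounds for
primal--dual interior-point algorithms in conic optimization, arXiv:2509.10263,
2025 (revised 2026).

\bibitem{Guler}
O. G\"uler, Hyperbolic polynomials and interior point methods for convex
programming, \emph{Math. Oper. Res.} 22 (1997) 350--377.

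\bibitem{LSZ}
Z.-Q. Luo, J. F. Sturm and S. Zhang, Superlinear convergence of a symmetric
primal-dual path following algorithm for semidefinite programming,
\emph{SIAM J. Optim.} 8 (1998) 59--81.

\bibitem{MST}
A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted
central paths and super-linear interior-point methods for semi-definite
optimization, arXiv:2611.07080, 2026.

\bibitem{Intro}
Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer,
Boston, 2004.

\bibitem{NN}
Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in
Convex Programming}, SIAM, Philadelphia, 1994.

\bibitem{NT}
Yu. Nesterov and L. Tun\c{c}el, Local superlinear convergence of polynomial-time
interior-point methods for hyperbolic cone optimization problems,
arXiv:1412.1857, 2014 (revision of CORE Discussion Paper 2009/72). Journal
version: \emph{SIAM J. Optim.} 26 (2016) 139--170. Our numbering and comparisons
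refer to the arXiv text.

\bibitem{Talk}
L. Tun\c{c}el, Local quadratic convergence of polynomial-time interior-point
methods for nonlinear convex optimization problems, seminar abstract, University
of Waterloo, August 6, 2010.

\bibitem{YGTZ}
Y. Ye, O. G\"uler, R. A. Tapia and Y. Zhang, A quadratically convergent
$O(\sqrt nL)$-iteration algorithm for linear programming,
\emph{Math. Program.} 59 (1993) 151--162.

\end{thebibliography}
\end{document}
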